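\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\bt{\beta}
\def\al{\alpha}
\def\La{\Lambda}
\def\om{\omega}
\DeclareMathOperator{\Av}{Av}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Incoherent dictionaries with optimal covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two characteristics of a dictionary in $\R^d$ control the error of greedy algorithms. Small coherence makes the first iterations nearly optimal, and a large covering parameter $\bt$ gives fast exponential decay afterwards. We ask whether one dictionary can be optimal in both respects. We prove that it can, for all cardinalities $N$ between $2d$ and $d^{1+c/\ln\ln d}$: coherence $(1+o(1))d^{-1/2}$ is compatible with the largest possible order $(\ln(N/d)/d)^{1/2}$ of $\bt$. When $d$ is a power of $4$, the dictionary is a union of mutually unbiased bases.
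\end{abstract}

\section{Introduction. Main results}

{\bf 1.1. The problem setting.} In this paper a dictionary is a finite set $\D$ of unit vectors spanning the Euclidean space $\R^d$. Its coherence and its covering parameter are
$$
M(\D):=\max_{g,h\in\D,\ g\ne h}|\<g,h\>|,\qquad
\bt(\D):=\min_{\|x\|_2=1}\max_{g\in\D}|\<x,g\>|.
$$
Equivalently, $\bt(\D)$ is the radius of the largest ball centered at $0$ inside the convex hull of $\pm\D$.

Temlyakov \cite[Section 2.2]{Tdd} suggested a two-stage greedy strategy which uses both quantities. The first stage gives near best sparse approximation for about $1/M(\D)$ iterations. The second stage multiplies the error by at most $1-c\bt(\D)^2$ at each iteration. He takes a largest dictionary with $M(\D)\le\mu$, where $\mu\asymp d^{-1/2}$. No vector can be added to it, so $\bt(\D)\ge\mu$. In the sense of order, an orthonormal basis gives the same bound. In \cite[Section 2.3]{Tdd} he shows that other dictionaries of polynomial size, obtained from coverings of the ball, have $\bt\asymp(\ln d/d)^{1/2}$. These come with no bound on coherence. We study the following question.

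\medskip
{\it Can a dictionary with coherence of order $d^{-1/2}$ have a covering parameter as large, in the sense of order, as that of the best dictionary of the same size?}
\medskip

\noindent{\bf 1.2. Known results.} We denote by $c$ and $C$ positive absolute constants, which may change from line to line. The volume estimates of B\'ar\'any and F\"uredi \cite{BF}, Carl and Pajor \cite{CP}, and Gluskin \cite{G} give the following bound.

\begin{Theorem}\label{T1.1} If $k\ge2$ and $|\D|\le kd$, then $\bt(\D)\le C(\ln k/d)^{1/2}$.
\end{Theorem}

Coherence restricts the size of a dictionary. If $M(\D)\le\mu$, then
\be\label{1.1}
|\D|\le \frac{d}{1-d\mu^2}\quad\text{for}\quad \mu<d^{-1/2}
\ee
by the Welch bound \cite{W}, and (see \cite[Section 5.7]{Tbook})
\be\label{1.2}
|\D|\le\exp(Cd\mu^2\ln(2/\mu))\quad\text{for}\quad (2d)^{-1/2}\le\mu\le1/2.
\ee

The standard constructions do not answer our question. The order in Theorem \ref{T1.1} is attained by placing nets in mutually orthogonal subspaces of dimension about $\ln k$ (see \cite{Ko}), but such dictionaries are highly coherent. Independent uniformly distributed vectors have coherence at least of order $(\ln d/d)^{1/2}$. The dictionaries built from polynomials of bounded degree over a finite field (see \cite{DV}, \cite[Section 5.7]{Tbook}) have coherence $O(d^{-1/2})$. However, they also have $\bt=O(d^{-1/2})$, as one sees by testing with the vector built from a polynomial of slightly higher degree. We know of no earlier sequence of dictionaries with $M(\D)=O(d^{-1/2})$ and $d^{1/2}\bt(\D)\to\infty$.

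\medskip
\noindent{\bf 1.3. New results.} Orthonormal bases of $\R^d$ are called {\it mutually unbiased} if $|\<g,h\>|=d^{-1/2}$ whenever $g$ and $h$ come from different bases.

\begin{Theorem}\label{T1.2} Let $d$ be sufficiently large and let $2\le k\le d^{1/(8\ln\ln d)}$. There is a dictionary $\D$ in $\R^d$ such that
$$
|\D|\le kd,\qquad M(\D)\le\Big(1+\frac1{\ln d}\Big)d^{-1/2},\qquad \bt(\D)\ge c\Big(\frac{\ln k}{d}\Big)^{1/2}.
$$
If $d$ is a power of $4$, then $\D$ can be taken to be a union of at most $k$ mutually unbiased bases.
\end{Theorem}

By Theorem \ref{T1.1}, the order of $\bt(\D)$ cannot be improved even if the condition on coherence is dropped. The level $d^{-1/2}$ of coherence is asymptotically sharp as well. To state this, set
$$
\bt^*(d,\theta):=\sup\{\bt(\D): M(\D)\le\theta d^{-1/2}\},
$$
with no restriction on cardinality.

\begin{Corollary}\label{C1.1} For fixed $\theta\in(0,1)$ we have $1\le d^{1/2}\bt^*(d,\theta)\le C(\theta)$. For fixed $\theta>1$ and large $d$ we have
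\be\label{1.3}
c\Big(\frac{\ln d}{\ln\ln d}\Big)^{1/2}\le d^{1/2}\bt^*(d,\theta)\le C(\theta)(\ln d)^{1/2}.
\ee
For large powers of $4$, (\ref{1.3}) also holds with $\theta=1$.
\end{Corollary}
\begin{proof} For the upper bounds combine Theorem \ref{T1.1} with (\ref{1.1}) or (\ref{1.2}). For the lower bounds use an orthonormal basis and Theorem \ref{T1.2} with the largest $k$, respectively.
\end{proof}

Thus $d^{1/2}\bt^*$ jumps at $\theta=1$ from a bounded quantity to $(\ln d)^{1/2-o(1)}$. We do not know whether the factor $\ln\ln d$ in (\ref{1.3}) can be removed.

A family of mutually unbiased bases is {\it strongly unextendible} if no unit vector of ${\mathbb C}^d$ is unbiased to all of them. Jedwab and Yen \cite{JY} found such families of $d/2+1$ real bases for $d=4^j$; see \cite[Section 6.10]{MW} for related results. Applying Theorem \ref{T1.2} to the real and imaginary parts of a vector, we see that a number of bases independent of $d$ suffices for $d=4^j$. Moreover, for each $A$ and all large $d=4^j$, a number of bases depending only on $A$ forces every complex unit vector to have an inner product of modulus at least $Ad^{-1/2}$ with some basis vector.

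\medskip
\noindent{\bf 1.4. Application to greedy algorithms.} Take $\D$ from Theorem \ref{T1.2} with the largest $k$, so that $|\D|\le d^{1+o(1)}$. Fix a weakness parameter $t\in(0,1]$, and let $\sigma_s(f,\D)$ be the error of best $s$-term approximation of $f$. By the Lebesgue-type inequality \cite[(2.8)]{Tdd}, for $s\le c(t)d^{1/2}$ the Weak Orthogonal Greedy Algorithm reaches the error $C(t)\sigma_s(f,\D)$ in $C(t)s$ iterations. An iteration of the Weak Greedy Algorithm multiplies the squared error by at most $1-t^2\bt(\D)^2$. After $m$ further iterations of this kind the error is therefore at most
$$
C(t)\,\sigma_s(f,\D)\exp\Big(-ct^2\,\frac md\,\frac{\ln d}{\ln\ln d}\Big).
$$
The corresponding exponent in \cite{Tdd} is of order $m/d$. Similarly, the bound of order $\bt^{-q}m^{1-q}$ for greedy convex optimization \cite[Theorem 3.1]{Tdd} gains the factor $(\ln d/\ln\ln d)^{q/2}$ over an orthonormal basis.

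\medskip
\noindent{\bf 1.5. The method.} Wocjan and Beth \cite{WB} obtain unbiased bases by placing a Hadamard matrix on each line of a combinatorial net. We apply their idea to an iterated product of affine planes, of the type introduced by MacNeish and Wilson (see \cite{Wi}), with randomly relabeled factors. Taking products does not increase $d^{1/2}M(\D)$. On the other hand, any two points of a plane are collinear, so at each level of the product some lines collect an excess of the mass of a given vector. The main step, Lemma \ref{L3.4}, shows that these excesses multiply from level to level.

Section 2 describes the dictionary. Section 3 treats one fixed vector, and Section 4 passes to all vectors at once.

\section{Construction of the dictionary}

{\bf 2.1. Reduction to a product theorem.} We derive Theorem \ref{T1.2} from the following statement, whose proof occupies the rest of the paper.

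\begin{Theorem}\label{T2.1} There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ be a power of $2$ and $\ell:=\lceil\log_2\ln n\rceil$. Suppose that $\R^{d_0}$, $d_0\ge2$, has $n+1$ mutually unbiased bases. Then for $d:=d_0n^{2\ell}$ there is a union $\D$ of $n+1$ mutually unbiased bases of $\R^d$ with
$$
\bt(\D)\ge\frac1{127}\Big(\frac{\ln n}{d}\Big)^{1/2}.
$$
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{T1.2}] Let $n$ be the largest power of $2$ with $n+1\le k$. If $n<n_0$, one orthonormal basis will do. Otherwise $\ell\le2\ln\ln d$, so $n^\ell\le d^{1/4}$ and $s_0:=d^{1/2}n^{-\ell}\ge d^{1/4}$.

Given a real Hadamard matrix of order $s$ and $n-1$ mutually orthogonal Latin squares of order $s$, there are $n+1$ mutually unbiased bases of $\R^{s^2}$ \cite[Theorem 3]{WB}. For large $s$ there are at least $s^{1/91}/3$ mutually orthogonal Latin squares \cite{CES}. Since $n\le d^{o(1)}$, Theorem \ref{T2.1} applies with $d_0=s^2$ whenever $s\ge s_0/2$ is the order of a Hadamard matrix.

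If $d$ is a power of $4$, take $s=s_0$, which is a power of $2$. In general, Paley's constructions give a Hadamard matrix of order $2(p+1)$ for each odd prime $p$. By the prime number theorem with the classical remainder, one such order satisfies $(1-\frac1{2\ln d})s_0\le s\le s_0$. We obtain a dictionary in a subspace of dimension $d':=s^2n^{2\ell}$, where $0\le d-d'\le d/\ln d$. Add an orthonormal basis of the orthogonal complement. The bounds for cardinality and coherence hold. A unit vector has a component of norm at least $2^{-1/2}$ in one of the two subspaces. In the first we use Theorem \ref{T2.1}. In the second, some coordinate has modulus at least $(\ln d/(2d))^{1/2}$.
\end{proof}

From now on $n$ is large and
$$
k:=n+1,\qquad r:=n^\ell,\qquad b:=d_0r,\qquad d=br,
$$
$$
T:=\frac{\ln n}{100},\qquad K:=\frac T2,\qquad R:=40T,\qquad D:=T^2,\qquad \delta:=n^{-1/10}=e^{-10T}.
$$
Factors written as $n^{o(1)}$ depend only on $n$, and in particular not on $d_0$. Examples are $T$, $\ln r$ and $D^\ell$. The symbol $\Av$ stands for an arithmetic mean.

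\medskip
\noindent{\bf 2.2. Relabeling the directions of a plane.} Let $\Pi:={\mathbb F}_n^2$ and $I:=\{1,\dots,k\}$. The lines of $\Pi$ form parallel classes $\cL_i$, $i\in I$, of $n$ lines each. Let $\La(v,i)$ be the line of $\cL_i$ through $v$. For $a:\Pi\to[0,\infty)$ put
$$
a(\La):=\sum_{v\in\La}a(v),\qquad Q_a(i):=\Av_{\La\in\cL_i}a(\La)^2.
$$
Let $\cA$ consist of all such $a$ with $a(\La)\le1$ for every line. Note that $\sum_va(v)\le n$ for $a\in\cA$. For a function $f$ on $I$ write $f^\circ:=f-\Av f$.

The next lemma will prevent a vector from coordinating its behavior in different directions at two consecutive levels of the product.

\begin{Lemma}\label{L2.1} There are permutations $\tau_v$, $v\in\Pi$, of $I$ such that for all $a,\kappa\in\cA$ and all families $a_v\in\cA$, $v\in\Pi$,
\be\label{2.1}
\Av_{i\in I}\Big|\frac1n\sum_{v\in\Pi}\kappa(v)\,a(\La(v,i))\,Q^\circ_{a_v}(\tau_vi)\Big|\le n^{-1/12}.
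\ee
\end{Lemma}
\begin{proof} We first discretize by a variant of Maurey's empirical method. Given $a\in\cA$ and $t>0$, round the values $a(v)$ independently to neighboring multiples of $t$, preserving expectations. The result $\hat a$ satisfies $\operatorname{Var}\hat a(\La)\le ta(\La)\le t$. With probability at least $3/4$ we have $\sum_v\hat a(v)\le4n$. There are at most $(n^2+1)^{4n/t}$ functions with values in $\{0,t,2t,\dots\}$ that satisfy this bound.

For $t=n^{-1/2}$ we have $\E|\hat a(\La)-a(\La)|\le n^{-1/4}$. For $t=n^{1/4}$ take two independent roundings $\hat a,\hat a'$. The products $\hat a(\La)\hat a'(\La)$, $\La\in\cL_i$, are independent, with means $a(\La)^2$ and variances at most $(1+t)^2$. Hence
$$
\E\big|\Av_{\La\in\cL_i}\hat a(\La)\hat a'(\La)-Q_a(i)\big|\le(1+t)n^{-1/2}\le2n^{-1/4}.
$$
Apply Markov's inequality and truncate the approximants at $1$. We get a family $\cP$ of $[0,1]$-valued functions on lines and a family $\cF$ of $[0,1]$-valued functions on $I$, with
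$$
\ln|\cP|\le Cn^{3/2}\ln n,\qquad \ln|\cF|\le Cn^{3/4}\ln n,
$$
such that for each $a\in\cA$ there are $P\in\cP$ and $f\in\cF$ with
\be\label{2.2}
\Av_\La|a(\La)-P(\La)|\le4n^{-1/4},\qquad \Av|Q_a-f|\le8n^{-1/4}.
\ee

Choose the $\tau_v$ independently and uniformly. Fix $P\in\cP$ and $\zeta\in\{-1,1\}^I$. Call $v$ exceptional if for some $f\in\cF$
$$
\Av_i\zeta_iP(\La(v,i))f^\circ(\tau_vi)>n^{-1/11}.
$$
The left side has mean zero, and a transposition changes it by at most $2/k$. By Azuma's inequality, $v$ is exceptional with probability at most $|\cF|\exp(-n^{9/11}/8)\le\exp(-n^{4/5})$. These events are independent, so the probability of having at least $n^{4/5}$ exceptional points is at most $\exp(-n^{8/5}/2)$. This is less than $(2^k|\cP|)^{-1}$. We can therefore fix the $\tau_v$ so that each pair $(P,\zeta)$ has fewer than $n^{4/5}$ exceptional points.

In (\ref{2.1}) replace $a(\cdot)$ and the $Q_{a_v}$ by their approximants from (\ref{2.2}). Since $\kappa\in\cA$, the left side changes by at most $20n^{-1/4}$. Remove the absolute values by a choice of $\zeta$. The exceptional points contribute at most $n^{-1/5}$, and the others at most $n^{-1/11}$. This gives (\ref{2.1}).
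\end{proof}

\noindent{\bf 2.3. Blocks and bases.} Fix the permutations from Lemma \ref{L2.1}. Consider the tree of words $u$ in the alphabet $\Pi$ of length $|u|\le\ell$. Its root is the empty word $o$, and the height of $u$ is $h(u):=\ell-|u|$. Write $\R^d$ as an orthogonal sum of $r^2$ copies $X_y$ of $\R^{d_0}$, one for each leaf $y$. Let $X_u$ be the sum of the $X_y$ over the leaves that begin with $u$.

In each $X_y$ take mutually unbiased bases $\cE_{y,i}$, $i\in I$. We call their elements {\it atoms}. The set $\Omega$ of all atoms has $kd$ elements. For $h(u)\ge1$ define an orthonormal basis of $X_u$ by
$$
\cE_{u,i}:=\bigcup_{v\in\Pi}\cE_{uv,\tau_vi}.
$$
We partition $\cE_{u,i}$ into $d_0n^{h(u)}$ {\it blocks} of $n^{h(u)}$ atoms, by induction on the height. At a leaf the blocks are single atoms, listed in a fixed order. Once the list of blocks of $\cE_{u,i}$, $u\ne o$, is defined, rearrange it by a uniformly random permutation $\pi_{u,i}$, and denote its $z$th entry by $B_{u,i}(z)$. All the $\pi_{u,i}$ are independent. For $h(u)\ge1$ the blocks of $\cE_{u,i}$ are
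\be\label{2.3}
\bigcup_{v\in\La}B_{uv,\tau_vi}(z),\qquad \La\in\cL_i,\quad 1\le z\le d_0n^{h(u)-1},
\ee
listed in a fixed order of the labels $(\La,z)$. The $kb$ blocks at the root partition $\Omega$, and every block lies in a root block.

Take independent random signs $\e_\om$, $\om\in\Omega$, independent of the permutations, and a Hadamard matrix $H$ of order $r$. A root block $B=\{\om_1,\dots,\om_r\}$, enumerated according to a fixed order on $\Omega$, produces $r$ vectors
\be\label{2.4}
g=r^{-1/2}\sum_{j=1}^rH_{tj}\,\e_{\om_j}\om_j,\qquad t=1,\dots,r.
\ee
We write $B(g):=B$ and let $\D$ be the set of all these vectors.

\begin{Lemma}\label{L2.2} For every outcome, $\D$ is a union of $k$ mutually unbiased bases.
\end{Lemma}
\begin{proof} The blocks of $\cE_{o,i}$ produce an orthonormal basis. The atoms of any block lie in distinct leaf spaces. For $i\ne i'$, a block of $\cE_{u,i}$ and a block of $\cE_{u,i'}$ have exactly one leaf in common. This follows by induction, because the two lines in (\ref{2.3}) meet in exactly one point $v$, and $\tau_vi\ne\tau_vi'$. In the common leaf the two atoms belong to different bases. Thus vectors (\ref{2.4}) from different bases have an inner product of modulus $r^{-1}d_0^{-1/2}=d^{-1/2}$.
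\end{proof}

\noindent{\bf 2.4. A functional that detects large inner products.} For $w\in\R^\Omega$, $B\subset\Omega$ and $g$ as in (\ref{2.4}) define
$$
Z_g(w):=\sum_{j=1}^rH_{tj}\e_{\om_j}w_{\om_j},\qquad W(B):=\sum_{\om\in B}w_\om^2,\qquad \|w\|_*^2:=\frac{W(\Omega)}{kb}.
$$
For a root block $B$, orthogonality of the columns of $H$ gives
\be\label{2.5}
\Av_{g:B(g)=B}Z_g(w)^2=W(B),\qquad \Av_{g\in\D}Z_g(w)^2=\|w\|_*^2.
\ee
With $x\in\R^d$ we associate the nonrandom array $w^x_\om:=b^{1/2}\<x,\om\>$. Then $Z_g(w^x)=d^{1/2}\<x,g\>$ and $\|w^x\|_*=\|x\|_2$. Put
$$
\psi(z):=(|z|-K)_+^2,\qquad \Phi(w):=\Av_{g\in\D}\psi(Z_g(w)),\qquad \bar\Phi(w):=\E\Phi(w).
$$
Our goal is an outcome for which $\Phi(w^x)>0$ whenever $\|x\|_2^2=R$.

Both $\psi$ and $z\mapsto\psi(\sqrt z)$ are convex. In particular, by Jensen's inequality for the signs, replacing some coordinates of $w$ by zeros does not increase $\bar\Phi(w)$.

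\section{Lower bounds for a fixed element}

{\bf 3.1. Random blocks.} Fix $w\in\R^\Omega$. By a random block of $\cE_{u,i}$ we mean a uniformly chosen block of its random partition. At a leaf this is a uniformly chosen atom. For $h(u)\ge1$, by (\ref{2.3}), it is obtained by choosing $\La\in\cL_i$ uniformly and taking the union of independent random blocks of $\cE_{uv,\tau_vi}$, $v\in\La$.

Set $S(B):=\sum_{\om\in B}\ln\cosh w_\om$, so that $0\le S(B)\le W(B)/2$. Let $W_{u,i}$ and $S_{u,i}$ be the values of $W$ and $S$ on a random block of $\cE_{u,i}$. Writing $\E[Y;A]$ for $\E(Y1_A)$, define
$$
\rho_u(i):=\E[W_{u,i};S_{u,i}>T],\qquad \rho(w):=\Av_i\rho_o(i).
$$
Since $S$ is monotone and $W$ is additive, $\rho_u(i)\ge\frac1n\sum_v\rho_{uv}(\tau_vi)$. Hence
\be\label{3.1}
n^{-j}\sum_{|u|=j}\Av\rho_u\le\rho(w),\qquad 0\le j\le\ell.
\ee

\begin{Lemma}\label{L3.1} We have $\bar\Phi(w)\ge e^{-5T}\rho(w)$.
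\end{Lemma}
\begin{proof} Fix $B$ with $S(B)>T$ and let $Z:=\sum_{\om\in B}\e_\om w_\om$. It is enough to check that $\E\psi(Z)\ge e^{-5T}W(B)$. If $W(B)\ge T^2$, then $\E\psi(Z)\ge\psi(W(B)^{1/2})\ge W(B)/4$.

Let $W(B)<T^2$. Each term of $S(B)$ is at most $T$, so there is $B'\subset B$ with $T<S(B')\le2T$. For the corresponding sum $Z'$ we have $\E e^{Z'}=e^{S(B')}$ and $\E e^{2Z'}\le e^{4S(B')}$, because $\cosh2z\le\cosh^4z$. The Paley--Zygmund inequality gives $\bP(Z'\ge T-\ln2)\ge e^{-4T}/4$. Therefore $\E\psi(Z)\ge\E\psi(Z')\ge e^{-4T}\ge e^{-5T}W(B)$.
\end{proof}

For a bounded random variable $S\ge0$ denote
$$
L(S):=\ln\E e^{\min(S,T)}\in[0,T].
$$
We will show that a very small value of $\rho(w)$ would force $L(S_{o,i})>T$ for some $i$.

\begin{Lemma}\label{L3.2} {\rm(a)} If $S$ is a finite sum of independent bounded variables $S_j\ge0$, then
$$
L(S)\ge\sum_jL(S_j)-2e^{3T}\E[S;S>T].
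$$
{\rm(b)} If $\E W_{u,i}\le1$, then $L(S_{u,i})\ge\frac25(\E W_{u,i}-\rho_u(i))$.
\end{Lemma}
\begin{proof} (a) We use the first passage argument of Hoffmann-J{\o}rgensen. Let $U:=\sum_j\min(S_j,T)$ and $p:=\bP(S>T)$. The first partial sum of $U$ which exceeds $T$ is at most $2T$, and the later summands are independent of the earlier ones. Thus $\E[e^U;U>T]\le e^{2T}p\,\E e^U$, and
$$
e^{L(S)}\ge\E[e^U;U\le T]\ge(1-e^{2T}p)\prod_je^{L(S_j)}.
$$
If $e^{2T}p\le1/2$, take logarithms and use $p\le\E[S;S>T]$. Otherwise
$$
\sum_jL(S_j)\le e^T\E S\le e^Tp^{-1}\E[S;S>T]\le2e^{3T}\E[S;S>T],
$$
and the claim follows from $L(S)\ge0$.

(b) We have $e^{S(B)}\ge1+W(B)/2$, so $e^{L(S_{u,i})}\ge1+\frac12(\E W_{u,i}-\rho_u(i))$. It remains to use $\ln(1+z/2)\ge2z/5$ on $[0,1]$.
\end{proof}

When each leaf carries little mass, independence alone is enough.

\begin{Lemma}\label{L3.3} Suppose that $\|w\|_*^2\ge10T$, that $|w_\om|\le K$ for all $\om$, and that $\E W_{y,i}\le1$ for all leaves $y$ and all $i$. Then $\rho(w)\ge e^{-4T}$.
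\end{Lemma}
\begin{proof} Condition on the lines chosen in a random block of $\cE_{o,i}$. Its atoms are then independent and uniform in their leaf bases. At a leaf $\rho_y=0$, since $\ln\cosh K\le T$. Apply both parts of Lemma \ref{L3.2}, and average over the lines and over $i$. As $\Av_i\E W_{o,i}=\|w\|_*^2$, we get $T\ge\frac25\|w\|_*^2-e^{3T}\rho(w)$. Thus $\rho(w)\ge3Te^{-3T}$.
\end{proof}

\noindent{\bf 3.2. Accumulation along the tree.} For $x\in\R^d$ let $x_u$ be its projection onto $X_u$, and put $V_u:=n^{|u|}\|x_u\|_2^2$. For $w=w^x$ we have $\E W_{u,i}=V_u$ for every $i$. Also $V_u=\frac1n\sum_vV_{uv}$ if $h(u)\ge1$. We call $x$ {\it admissible} if $|w^x_\om|\le K$ for all atoms and
\be\label{3.2}
\sum_{v\in\La}V_{uv}\le K^2\quad\text{for all lines $\La$ and all $u$ with $h(u)\ge1$.}
\ee

\begin{Lemma}\label{L3.4} If $x$ is admissible and $10T\le\|x\|_2^2\le R$, then $\rho(w^x)\ge e^{-4T}$.
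\end{Lemma}
\begin{proof} Define $\al_u\ge0$ by
\be\label{3.3}
8\al_u+2^{-h(u)}\al_u^2=V_u.
\ee
We show that, up to controlled errors, $\al_u$ is a lower bound for $\Av_iL(S_{u,i})$. The gain at each level is the halving of the quadratic term in (\ref{3.3}).

Call $u$ {\it active} if $h(u)\ge1$ and $V_u>1$. For an active $u$ put $a_u(v):=\al_{uv}$ and
$$
\mu_u:=\frac1n\sum_v\al_{uv},\qquad \sigma_u^2(i):=Q_{a_u}(i)-\mu_u^2,\qquad F_u(i):=\mu_u+\frac{3\sigma_u^2(i)}{4(4+\mu_u)}.
$$
Here $\mu_u$ and $\sigma_u^2(i)$ are the mean and the variance of $a_u(\La)$ over $\La\in\cL_i$. Let $f_u:=F_u^\circ$ for active $u$ and $f_u:=0$ otherwise. The errors are
$$
\Delta_u(i):=\big(\al_u+f_u(i)-L(S_{u,i})\big)_+.
$$

{\it Step 1. We have $\Av F_u\ge\al_u$ for active $u$.} Write
$$
\mu:=\mu_u,\quad \sigma^2:=\Av\sigma_u^2,\quad \lambda:=\frac{\sigma^2}{4+\mu},\quad F:=\Av F_u=\mu+\frac34\lambda,\quad q:=\frac1n\sum_v\al_{uv}^2.
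$$
A point lies on $n+1$ lines, and two distinct points lie on exactly one. Hence $\sum_\La a_u(\La)^2=n^2(q+\mu^2)$, which means that $q=(1+1/n)\sigma^2+\mu^2/n$. Next, $F^2\ge3\mu\lambda$, so $\sigma^2=4\lambda+\mu\lambda\le4\lambda+F^2/3$. For $n\ge8$ this gives $q\le\frac92\lambda+\frac12F^2$. With $h:=h(u)\ge1$ we obtain
$$
V_u=8\mu+2^{1-h}q\le8\mu+\tfrac92\lambda+2^{-h}F^2\le8F+2^{-h}F^2.
$$
Comparison with (\ref{3.3}) yields $F\ge\al_u$.

{\it Step 2. Vertices that are not active.} At a leaf $S_{y,i}\le T$. By convexity of $\cosh\sqrt z$,
$$
L(S_{y,i})\ge\ln\cosh\sqrt{V_y}\ge\sqrt{1+V_y}-1\ge\sqrt{16+V_y}-4=\al_y.
$$
The second inequality follows from $\tanh z\ge z(1+z^2)^{-1/2}$, $z\ge0$. Thus $\Delta_y=0$. If $V_u\le1$, then Lemma \ref{L3.2}(b) and $\al_u\le V_u/8$ give $\Delta_u\le\rho_u$.

{\it Step 3. Active vertices.} Fix an active $u$ and $i\in I$. For $\La\in\cL_i$ let $S_\La$ be $S_{u,i}$ conditioned on the choice of $\La$. Set
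$$
p_\La:=\frac{4+a_u(\La)}{4+\mu_u}.
$$
By (\ref{3.2}), $p_\La\le D$. With all means taken over $\La\in\cL_i$, we have $\Av p_\La=1$ and
$$
\Av p_\La a_u(\La)=\mu_u+\frac{\sigma_u^2(i)}{4+\mu_u},\qquad
\Av p_\La\ln p_\La\le\Av p_\La(p_\La-1)\le\frac{\sigma_u^2(i)}{4(4+\mu_u)}.
$$
Jensen's inequality gives
$$
L(S_{u,i})=\ln\Av e^{L(S_\La)}\ge\Av p_\La\big(L(S_\La)-\ln p_\La\big).
$$
Apply Lemma \ref{L3.2}(a) to each $S_\La$, and then the definition of $\Delta_{uv}$. We get
\be\label{3.4}
L(S_{u,i})\ge F_u(i)+\eta_u(i)-\frac Dn\sum_v\Delta_{uv}(\tau_vi)-De^{3T}\rho_u(i),
\ee
where
$$
\eta_u(i):=\frac1n\sum_vp_{\La(v,i)}f_{uv}(\tau_vi).
$$
We estimate $\eta_u$ by Lemma \ref{L2.1} with
$$
a(v):=\frac{4/n+\al_{uv}}{D(4+\mu_u)},\qquad \kappa(v):=\frac{3}{4D(4+\mu_{uv})},\qquad a_v:=\frac{a_{uv}}D.
$$
The last two formulas are used when $uv$ is active; otherwise $\kappa(v):=0$ and $a_v:=0$. All these functions lie in $\cA$ by (\ref{3.2}). For $\kappa$ this is because a line has at most $K^2\le D$ points $v$ with $V_{uv}>1$. Therefore
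$$
\Av|\eta_u|\le D^4n^{-1/12}\le D^4n^{-1/12}V_u.
$$
By Step 1, $F_u\ge\al_u+f_u$. So (\ref{3.4}) implies
\be\label{3.5}
\Av\Delta_u\le\frac Dn\sum_v\Av\Delta_{uv}+D^4n^{-1/12}V_u+De^{3T}\Av\rho_u.
\ee

{\it Step 4. Summation.} By Step 2, (\ref{3.5}) holds for every $u$ with $h(u)\ge1$. Put $\Delta^{(j)}:=n^{-j}\sum_{|u|=j}\Av\Delta_u$. Then $\Delta^{(\ell)}=0$, and by (\ref{3.1})
$$
\Delta^{(j)}\le D\Delta^{(j+1)}+D^4Rn^{-1/12}+De^{3T}\rho(w^x).
$$
Since $\ell D^\ell=n^{o(1)}$, we conclude that
\be\label{3.6}
\Delta^{(0)}\le n^{o(1)}\big(n^{-1/12}+e^{3T}\rho(w^x)\big).
\ee
On the other hand, $\al_o\le R/8\le2^\ell$, so (\ref{3.3}) gives $9\al_o\ge V_o\ge10T$. As $\Av f_o=0$ and $L\le T$, we have $\Delta^{(0)}\ge\al_o-T\ge T/9$. Together with (\ref{3.6}) and $e^T=n^{1/100}$, this proves the lemma.
\end{proof}

\section{Uniform estimates}

{\bf 4.1. Discretization.} We split the coordinates of $w^x$ by size. There are few large coordinates, and for them we compare $\Phi$ with $\bar\Phi$. The small coordinates are replaced by Gaussian variables, one scale at a time. The first lemma is a standard entropy bound of the type used in \cite{CP}.

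\begin{Lemma}\label{L4.1} For $0<\varepsilon\le1$ there is a set $\cN(\varepsilon)\subset\R^\Omega$ with $\ln|\cN(\varepsilon)|\le n^{o(1)}b\varepsilon^{-2}$ such that each $w^x$, $\|x\|_2^2=R$, is within $\varepsilon$ of $\cN(\varepsilon)$ in the maximum norm.
\end{Lemma}
\begin{proof} Start with the residual $x$. While it has an inner product greater than $\varepsilon b^{-1/2}$ with a signed atom, subtract that atom multiplied by $\varepsilon b^{-1/2}$. Each step lowers the squared norm by at least $\varepsilon^2/b$, so there are at most $m:=\lceil Rb\varepsilon^{-2}\rceil$ steps. If $x'$ is the sum of the subtracted vectors, then $w^{x'}$ is the required approximant. Since $m\ge b$, the number of possible $x'$ is at most $\binom{2kd+m}{m}\le(e(1+2kr))^m$.
\end{proof}

Let $J:=\log_2r$ and $t_j:=\delta^22^{-j}$, $0\le j\le J$. For each $x$ with $\|x\|_2^2=R$ write $w:=w^x$, fix approximants $\tilde w^j\in\cN(\delta t_j)$, and define
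$$
A_j:=\{\om:|\tilde w^j_\om|>t_j\},\qquad w^j:=w1_{A_j},\qquad \hat w^j:=\tilde w^j1_{A_j}.
$$
None of these objects is random. On $A_j$ we have $|w_\om|>(1-\delta)t_j$. It follows that $A_0\subset\dots\subset A_J$ and
\be\label{4.1}
\|w^j-\hat w^j\|_*\le2\delta R^{1/2},\qquad |w_\om|\le2t_j\quad\text{for }\om\notin A_j.
\ee

For an array $s=(s_B)$ indexed by the $kb$ root blocks, put $\|s\|_*^2:=\Av_Bs_B^2$ and
$$
\Phi(w,s):=\Av_{g\in\D}\E_\xi\psi\big(Z_g(w)+\xi s_{B(g)}\big),
$$
where $\xi$ is a standard Gaussian variable. Then $\Phi(w,0)=\Phi(w)$. By (\ref{2.5}) and Minkowski's inequality, for arbitrary arrays
\be\label{4.2}
\big|\Phi(w,s)^{1/2}-\Phi(w',s')^{1/2}\big|\le\|w-w'\|_*+\|s-s'\|_*.
\ee
All the arrays below have norm $n^{o(1)}$. So a perturbation of size $n^{o(1)}\delta$ changes $\Phi$, and any of its expectations, by at most $n^{o(1)}\delta$.

The function $\chi(z):=z^2-\psi(z)$ is convex and $2K$-Lipschitz, and $0\le\chi(z)\le2K|z|$. By (\ref{2.5}),
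\be\label{4.3}
\Phi(w,s)=\|w\|_*^2+\|s\|_*^2-\Av_{g\in\D}\E_\xi\chi\big(Z_g(w)+\xi s_{B(g)}\big).
\ee

\medskip
\noindent{\bf 4.2. Large coordinates.}

\begin{Lemma}\label{L4.2} With probability at least $2/3$, for all $x$ with $\|x\|_2^2=R$,
$$
\Phi(w^0)\ge\bar\Phi(w^0)-n^{o(1)}\delta.
$$
\end{Lemma}
\begin{proof} We claim that any fixed array $w$ with $\|w\|_*^2\le4R$ satisfies
\be\label{4.4}
\bP\big(\Phi(w)<\bar\Phi(w)-2\delta\big)\le2\exp\Big(-\frac{c\delta^2kb}{\ell K^2R}\Big).
\ee
By (\ref{4.3}) it is enough to estimate the deviations of $Y:=\Av_g\chi(Z_g(w))$.

Given the permutations, the contributions of the root blocks to $Y$ are independent. By (\ref{2.5}), the contribution of $B$ lies in $[0,2KW(B)^{1/2}/(kb)]$. The squares of these lengths sum to at most $16K^2R/(kb)$. Hoeffding's inequality thus bounds the deviation of $Y$ from
$$
\E_\e Y=\frac1{kb}\sum_B\E_\e\chi\Big(\sum_{\om\in B}\e_\om w_\om\Big).
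$$

For $\E_\e Y$ we use Maurey's martingale method \cite{Ma}. Reveal the permutations $\pi_{u,i}$ in order of increasing height. When $\pi_{u,i}$ is reached, the blocks of $\cE_{u,i}$ are known. Reveal their new positions one at a time, in order of nonincreasing $W$. Two possible positions of the current block $B'$ are coupled by a transposition with a later block $B''$, and $W(B'')\le W(B')$. With all other permutations fixed, this only exchanges $B'$ and $B''$ between two root blocks. Adding $B'$ to a set, or removing it, changes the corresponding expectation of $\chi$ by at most $2KW(B')^{1/2}$. So the martingale difference is bounded by the predictable quantity $8KW(B')^{1/2}/(kb)$. At each height the blocks partition $\Omega$, so the squares of these bounds sum to at most $256\ell K^2R/(kb)$. Azuma's inequality completes the proof of (\ref{4.4}).

The exponent in (\ref{4.4}) has modulus $n^{4/5-o(1)}b$. By Lemma \ref{L4.1} there are at most $\exp(n^{3/5+o(1)}b)$ arrays $\hat w^0$. Take a union bound over them, and pass to $w^0$ by (\ref{4.1}) and (\ref{4.2}).
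\end{proof}

\noindent{\bf 4.3. Small coordinates.} We need two classical facts about independent signs. By Talagrand's inequality (see \cite{Ta}), a convex function $G$ which is $\lambda$-Lipschitz in the Euclidean norm satisfies
\be\label{4.5}
\bP(|G(\e)-\E G(\e)|>t)\le C\exp(-ct^2/\lambda^2).
\ee
By the $L_1$ Berry--Esseen inequality (see \cite[Chapter 3]{CGS}), a $1$-Lipschitz function $\phi$ on $\R$ satisfies
\be\label{4.6}
\Big|\E\phi\Big(\sum_j\e_jc_j\Big)-\E\phi\Big(\xi\Big(\sum_jc_j^2\Big)^{1/2}\Big)\Big|\le C\max_j|c_j|.
\ee

For $w=w^x$ and a root block $B$ set $s^j_B:=W(B\setminus A_j)^{1/2}$. Then
\be\label{4.7}
\|w^j\|_*^2+\|s^j\|_*^2=R.
\ee

\begin{Lemma}\label{L4.3} With probability at least $2/3$, for all $x$ with $\|x\|_2^2=R$,
$$
\Phi(w^x)\ge\Phi(w^0,s^0)-n^{o(1)}\delta.
$$
\end{Lemma}
\begin{proof} Fix the permutations. Choose a $\delta$-net of the ball $\{s:\|s\|_*^2\le R\}$ with at most $\exp(n^{o(1)}kb)$ elements. For $1\le j\le J$ let $\E_j$ denote expectation over the signs in $A_j\setminus A_{j-1}$.

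Fix $j$, a pair $(\tilde w^{j-1},\tilde w^j)$ arising from some $x$, and an element $s$ of the net. On $A_j\setminus A_{j-1}$ we have $|\hat w^j_\om|\le5t_j$. Consider the mean in (\ref{4.3}) for $(\hat w^j,s)$ as a function of real variables $\e_\om$, $\om\in A_j\setminus A_{j-1}$. It is convex, and by (\ref{2.5}) it is $10Kt_j(kb)^{-1/2}$-Lipschitz. By (\ref{4.5}), the inequality
\be\label{4.8}
\Phi(\hat w^j,s)\ge\E_j\Phi(\hat w^j,s)-\delta
\ee
fails with probability at most $C\exp(-n^{4/5-o(1)}bt_j^{-2})$. The logarithm of the number of triples $(\tilde w^{j-1},\tilde w^j,s)$ is at most
$$
n^{o(1)}b\big((\delta t_j)^{-2}+k\big)\le n^{3/5+o(1)}bt_j^{-2}.
$$
So with probability at least $2/3$, (\ref{4.8}) holds for all $j$ and all triples. On this event (\ref{4.1}) and (\ref{4.2}) give, for every $x$,
$$
\Phi(w^j,s^j)\ge\E_j\Phi(w^j,s^j)-n^{o(1)}\delta.
$$

Now use (\ref{4.6}) in each term of (\ref{4.3}) to replace the sum over $B\cap(A_j\setminus A_{j-1})$ by an independent Gaussian variable. Its variance is $(s_B^{j-1})^2-(s_B^j)^2$. By (\ref{4.7}) the quadratic part of (\ref{4.3}) is unchanged. Hence
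$$
\E_j\Phi(w^j,s^j)\ge\Phi(w^{j-1},s^{j-1})-CKt_j.
$$
Combine the last two inequalities for $j=J,\dots,1$, and recall that $J=n^{o(1)}$. Finally, $\|w^x-w^J\|_*=\|s^J\|_*\le2t_Jr^{1/2}\le\delta$, so by (\ref{4.2}) we may replace $\Phi(w^J,s^J)$ with $\Phi(w^x)$.
\end{proof}

\noindent{\bf 4.4. Proof of Theorem \ref{T2.1}.} Fix an outcome for which the conclusions of Lemmas \ref{L4.2} and \ref{L4.3} both hold. By Lemma \ref{L2.2}, only the bound for $\bt(\D)$ remains. Suppose that for some $x$
\be\label{4.9}
\|x\|_2^2=R,\qquad \max_{g\in\D}|\<x,g\>|\le Kd^{-1/2}.
\ee
By (\ref{2.5}), every root block, and hence every block, has $W(B)\le K^2$. In particular $|w^x_\om|\le K$. Averaging the bound for the blocks (\ref{2.3}) over $z$ gives (\ref{3.2}). Thus $x$ is admissible.

We also have $\Phi(w^x)=0$, so $\Phi(w^0,s^0)\le n^{o(1)}\delta$ by Lemma \ref{L4.3}. Since $\psi$ is even and convex, $\E\psi(z+\xi s)\ge\max(\psi(z),\E\psi(\xi s))$ for real $z$ and $s$. Using Lemma \ref{L4.2} and the convexity of $\psi(\sqrt z)$, we obtain
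\be\label{4.10}
\bar\Phi(w^0)\le n^{o(1)}e^{-10T},\qquad \E\psi(\xi\|s^0\|_*)\le n^{o(1)}e^{-10T}.
\ee
If $\|s^0\|_*^2\ge20T$, then the second expectation is at least
$$
\bP\big(|\xi|\ge(K+1)(20T)^{-1/2}\big)\ge e^{-T},
$$
which contradicts (\ref{4.10}). Therefore $\|w^0\|_*^2\ge20T$ by (\ref{4.7}).

Call a leaf $y$ heavy if $V_y>1$. Write $w^0=w'+w''$, where $w''$ is the restriction of $w^0$ to the atoms of the heavy leaves. Recall that $\bar\Phi(w^0)\ge\max(\bar\Phi(w'),\bar\Phi(w''))$.

If $\|w'\|_*^2\ge10T$, then Lemmas \ref{L3.3} and \ref{L3.1} give $\bar\Phi(w')\ge e^{-9T}$. This contradicts (\ref{4.10}).

Otherwise $\|w''\|_*^2\ge10T$. Let $x''$ be the projection of $x$ onto the sum of the heavy leaf spaces. It is admissible, and $10T\le\|x''\|_2^2\le R$. Lemmas \ref{L3.4} and \ref{L3.1} give $\bar\Phi(w^{x''})\ge e^{-9T}$. Since $\sum_yV_y=rR$, there are at most $rR$ heavy leaves, and they contain at most $kbR$ atoms. By (\ref{4.1}), $\|w^{x''}-w''\|_*^2\le4Rt_0^2$. Hence $\bar\Phi(w'')\ge e^{-9T}-n^{o(1)}\delta$, which again contradicts (\ref{4.10}).

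So no $x$ satisfies (\ref{4.9}), and
$$
\bt(\D)\ge\frac K{(Rd)^{1/2}}=\Big(\frac{\ln n}{16000\,d}\Big)^{1/2}\ge\frac1{127}\Big(\frac{\ln n}d\Big)^{1/2}.
$$
Theorem \ref{T2.1} is proved. \hfill$\Box$

\medskip
\noindent{\bf 4.5. The number of levels.} Each level of the construction can increase $d^{1/2}\bt$ by a factor of at most $2$. Indeed, let $\D_0$ be the union of the initial bases of $\R^{d_0}$, used in every leaf, and let $x_0$ be a unit vector attaining $\bt(\D_0)$. The parabola $\Gamma:=\{(t,t^2):t\in{\mathbb F}_n\}$ meets each line in at most two points. Place $r^{-1/2}x_0$ in each of the $r$ leaves from $\Gamma^\ell$. A root block visits at most $2^\ell$ of these leaves, so
$$
d^{1/2}\bt(\D)\le2^\ell d_0^{1/2}\bt(\D_0).
$$
A gain of order $(\ln n)^{1/2}$ therefore requires $\ell\ge c\ln\ln n$ levels, each of which multiplies the dimension by $n^2$. This is the source of the factor $\ln\ln d$ in Theorem \ref{T1.2}. It remains open whether $M(\D)=O(d^{-1/2})$ is compatible with $\bt(\D)\ge c(\ln d/d)^{1/2}$.

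\end{document}
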